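# An Optimal Hybrid of the HS and FR Methods with Powell's Restart and Exact Line Search on Self-Concordant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conjugate gradient methods whose parameter is a convex combination of the Hestenes–Stiefel (HS) and Fletcher–Reeves (FR) parameters, with Powell's restart test and exact line search. The objective is self-concordant, has condition number at most $\kappa$ and a bounded initial optimality gap, and may have any number of variables. We determine the worst-case number of iterations needed for a fixed, sufficiently small relative accuracy. Its order is $\kappa$ for HS and $\kappa^{6/7}$ for FR. A new hybrid, which needs no problem constants, has order $\kappa^{5/6}$, and no choice of weights does better. Thus a hybrid can be polynomially faster in the worst case than both of its parents. The weight obtained from the Newton direction condition has the worst order in the family.

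**Keywords**

Hybrid conjugate gradient method; Powell's restart; Self-concordance; Worst-case complexity.

2020 Mathematics Subject Classification: 90C30, 90C25, 90C60.

## 1. Introduction

A conjugate gradient method for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ has the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The two oldest parameters [12, 7] are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}.\tag{1.2}$$

FR converges globally [1], but may take long runs of tiny steps [19]. HS recovers from tiny steps, but may fail on nonconvex functions [20]. Hybrid methods [22, 13, 9] were introduced to improve on both. Andrei [2] proposed convex combinations whose weight imitates the Newton direction. Djordjević [6] applied this idea to HS and FR, together with Powell's restart test [19].

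The theory of these hybrids concerns global convergence, and the evidence that they improve on their parents is numerical. This leaves three questions. Can a hybrid be provably faster than both parents? Is the Newton weight a good one? What is the best that any weights can achieve?

The known bounds do not answer these questions. On smooth strongly convex functions, classical conjugate gradient methods need not improve on steepest descent; see Nemirovsky and Yudin [17] and Das Gupta, Freund, Sun and Taylor [5]. Kuruzov, Dorofeev and Gasnikov [16] prove non-acceleration for related subspace methods. In that class the Hessian may change abruptly between iterates. Locally, periodic restarts give $n$-step quadratic convergence [3], whereas a wrong first direction can make convergence linear even on a quadratic [4]. Karimi and Vavasis [15] obtain the optimal first-order rate by leaving (1.1) for accelerated gradient steps.

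We answer the three questions, for exact line search and Powell's restart, on self-concordant functions with bounded initial gap. This is a natural test for a Newton-motivated weight, since on this class the damped Newton method has a complexity bound independent of conditioning [18]. We know of no earlier complexity separation of a conjugate gradient hybrid from both of its parents.

Several ideas in the proofs have precedents. Lemma 4.2 is a perturbed form of an identity of Hestenes and Stiefel [12], and the use of weighted sums of gradients goes back to [17]; see also [14]. The orbits in Section 5.1 are deformations of the two-cycles of restarted linear conjugate gradients studied by Forsythe [8]. Cycles were used to disprove acceleration of the heavy-ball method in [10]. Section 5.2 lifts Powell's slow planar spiral [19] to three dimensions, where his test cannot detect it.

## 2. Convex Combination

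Throughout, $t_k$ minimizes $f(x_k+td_k)$. Put

$$\omega_k=\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}.$$

We consider all methods (1.1) with

$$\beta_k=\begin{cases}0,&|\omega_k|\ge 1/5\quad\text{(Powell's restart)},\\ (1-\theta_k)\beta_k^{HS}+\theta_k\beta_k^{FR},&|\omega_k|<1/5,\end{cases}\tag{2.1}$$

where $\theta_k\in[0,1]$. From now on, HS and FR mean the members $\theta_k\equiv0$ and $\theta_k\equiv1$ of this family.

The Newton weight of [6] is the projection onto $[0,1]$ of

$$\theta_k^{NT}=\frac{-s_k^Tg_{k+1}}{(\beta_k^{FR}-\beta_k^{HS})\,y_k^Td_k},$$

and is zero if the denominator vanishes. Exact line search gives $s_k^Tg_{k+1}=0$, so the method of [6] becomes HS.

Let $f$ be convex and of class $C^3$, with minimizer $x^*$. Put $S=\{x:f(x)\le f(x_0)\}$ and $\Delta_k=f(x_k)-f(x^*)$. The class $\mathcal P(\kappa,\bar\Delta)$ consists of the pairs $(f,x_0)$, in any dimension, that satisfy the following assumptions.

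(i) $|D^3f(x)[v,v,v]|\le 2\,(v^T\nabla^2f(x)v)^{3/2}$ for all $x\in S$ and all $v$.

(ii) $\mu I\preceq\nabla^2f(x)\preceq\kappa\mu I$ on $S$, for some $\mu>0$.

(iii) $\Delta_0\le\bar\Delta$.

For a given method, let $\mathcal N(\kappa,\varepsilon)$ be the least $k$ such that $\Delta_k\le\varepsilon\Delta_0$ on every problem of this class. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

**Theorem 2.1.** *There are absolute constants $\Delta_*,\varepsilon_*>0$ with the following property. Fix $\bar\Delta\ge\Delta_*$. For all sufficiently large $\kappa$ and all $0<\varepsilon\le\varepsilon_*$, the methods (2.1) with exact line search satisfy these estimates, with constants depending only on $\bar\Delta$.*

(a) *For HS, and hence for the Newton weight, $\mathcal N\asymp\kappa\log(1/\varepsilon)$.*

(b) *For FR, $\mathcal N\asymp\kappa^{6/7}+\sqrt\kappa\log(1/\varepsilon)$.*

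(c) *For the switching method of Section 3, $\mathcal N\asymp\kappa^{5/6}+\sqrt\kappa\log(1/\varepsilon)$.*

(d) *For every rule for choosing the weights, even one that knows $f$ completely,*

$$\kappa^{5/6}+\sqrt\kappa\log(1/\varepsilon)\ \lesssim\ \mathcal N\ \lesssim\ \kappa\log(1/\varepsilon).$$

Only the lower bound in (a) needs $\Delta_*$ and $\varepsilon_*$. The other bounds hold for every fixed $\bar\Delta>0$ and all $\varepsilon\le1/2$. The theorem makes no claim about inexact line searches or typical practical performance.

Section 3 gives the new method, Section 4 the upper bounds, and Section 5 the matching examples.

## 3. A New Hybrid Conjugate Gradient Algorithm

After each restart, the method uses HS until the accumulated values of $|\omega_k|$ reach Powell's threshold. It then uses FR until the next restart.

**Switching method**

*Step 1.* Choose $x_0$. Set $k=0$, $d_0=-g_0$ and $B=0$. Stop if $g_0=0$.

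*Step 2.* Compute $x_{k+1}$ by exact line search. Stop if $g_{k+1}=0$.

*Step 3.* If $|\omega_k|\ge1/5$, set $\beta_k=0$ and $B=0$, and go to Step 5.

*Step 4.* Replace $B$ by $B+|\omega_k|$. Set $\beta_k=\beta_k^{HS}$ if $B<1/5$, and $\beta_k=\beta_k^{FR}$ otherwise.

*Step 5.* Set $d_{k+1}=-g_{k+1}+\beta_kd_k$, increase $k$, and go to Step 2.

The remaining statements of this section hold for all weights. Exact line search gives $g_{k+1}^Td_k=0$ and $g_k^Td_k=-\|g_k\|^2$. Hence $\beta_k^{HS}=(1-\omega_k)\beta_k^{FR}$. Define

$$\rho_k=\|g_k\|^{-2},\quad w_k=\rho_kd_k,\quad \tau_k=y_k^Ts_k,\quad \chi_k=1-(1-\theta_k)\omega_k,\quad A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt.$$

Then $s_k=\tau_kw_k$, $y_k=\tau_kA_kw_k$ and $w_k^Ty_k=1$.

Call step $k$ *regular* if $|\omega_k|<1/5$. At a regular step,

$$w_{k+1}=\chi_kw_k-\rho_{k+1}g_{k+1}.\tag{3.1}$$

A *cycle* consists of the steps from the start, or from a restart, up to and including the next nonregular step. The first step of a cycle has $\omega_k=0$.

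**Lemma 3.1.** *Assume (ii), and put $I_k=g_{k+1}^Tg_k/\tau_k$. If step $k$ is regular, then*

$$\|g_k\|^2+\tfrac35\|g_{k+1}\|^2\le\kappa\mu\,\tau_k.\tag{3.2}$$

*If step $k-1$ is regular, then*

$$I_k=\chi_{k-1}(\theta_{k-1}I_{k-1}+R_k),\qquad R_k=\|g_k\|^2\,w_{k-1}^T(A_k-A_{k-1})w_k.\tag{3.3}$$

**Proof.** We have $\|y_k\|^2=\|g_k\|^2+(1-2\omega_k)\|g_{k+1}\|^2$ and $\|y_k\|^2=s_k^TA_k^2s_k\le\kappa\mu\tau_k$. This proves (3.2).

Multiply $\rho_kg_k=\chi_{k-1}w_{k-1}-w_k$ first by $g_{k+1}$ and then by $y_{k-1}$. The results are

$$\rho_kI_k=\chi_{k-1}w_{k-1}^TA_kw_k,\qquad \tau_{k-1}w_{k-1}^TA_{k-1}w_k=\theta_{k-1}\omega_{k-1}.\tag{3.4}$$

Since $\omega_{k-1}=\rho_k\tau_{k-1}I_{k-1}$, (3.3) follows. ∎

By (3.3), FR accumulates the errors $R_k$, which can trigger an early restart. HS forgets these errors, but its factors $\chi_k$ can inflate $w_k$. The switching method forgets errors for as long as this inflation is guaranteed to stay bounded.

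## 4. Convergence Analysis

In this section $(f,x_0)\in\mathcal P(\kappa,\bar\Delta)$, and constants depend only on $\bar\Delta$. Rescaling $x$, we take $\mu=1$. Then

$$\|x_k-x^*\|^2\le2\Delta_k\le\|g_k\|^2.\tag{4.1}$$

Put $D_k=\Delta_k-\Delta_{k+1}$.

**Lemma 4.1.** *There is a constant $a>0$ such that, with $\Gamma(\Delta)=\Delta+\Delta/(1+a\sqrt\Delta)$,*

$$\tau_k\asymp D_k,\qquad \tau_k\le2(1+a\sqrt{\Delta_k})D_k,\qquad g_k^T(x_k-x^*)\ge\Gamma(\Delta_k).\tag{4.2}$$

*Moreover,*

$$|R_k|\lesssim\|g_k\|^2\big(\tau_{k-1}^{-1/2}+\tau_k^{-1/2}\big).\tag{4.3}$$

**Proof.** Assumption (i) implies $|D^3f[v,u,u]|\le2\|v\|_x\|u\|_x^2$, where $\|v\|_x^2=v^T\nabla^2f(x)v$ [18]. Hence the Hessians at the ends of a segment agree, as quadratic forms, within the factor $e^{2\ell}$, where $\ell$ is its length in these local norms.

For $x\in S$ let $r(t)=1/\|x-x^*\|_{x^*+t(x-x^*)}$. Then $|r'|\le1$ and $\int_0^1(1-t)r^{-2}dt\le\bar\Delta$. Let $t_0$ be the first $t$ with $r(t)\ge2(1-t)$. Before $t_0$ we have $1/r\le2(1-t)/r^2$, and after it $r\ge1-t_0$. Thus $\int_0^1dt/r\le2\bar\Delta+1$.

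So all Hessians on $S$ are comparable, and $f(x)-f(x^*)\asymp\|x-x^*\|_{x^*}^2$. It follows that the Hessians at $x,x'\in S$ agree within a factor $1+C\|x-x'\|_{x^*}$. In particular, on $\{f\le f(x_k)\}$ they agree within a factor $1+a\sqrt{\Delta_k}$.

Both $\tau_k$ and $2D_k$ are averages of $s_k^T\nabla^2f\,s_k$ over the step. Both $2\Delta_k$ and $2(g_k^T(x_k-x^*)-\Delta_k)$ are averages of $(x_k-x^*)^T\nabla^2f\,(x_k-x^*)$ over $[x^*,x_k]$. This gives (4.2).

Finally, $\|w_k\|_{x^*}\asymp\tau_k^{-1/2}$, and the form $A_k-A_{k-1}$ has norm $O(\sqrt{\tau_{k-1}}+\sqrt{\tau_k})$ with respect to $\|\cdot\|_{x^*}$. This gives (4.3). ∎

**Lemma 4.2.** *For FR and for the switching method, if step $k$ belongs to the cycle that starts at $r$, then*

$$\Delta_k\sum_{i=r}^k\rho_i\lesssim1.$$

**Proof.** For both methods, the sum of $|\chi_i-1|$ over the regular steps of a cycle is at most $1/5$. Put

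$$W_k=\|w_k\|^2,\qquad Q_k=w_k^T(x^*-x_k),\qquad \Gamma_k=\Gamma(\Delta_k),\qquad Z_k=\Gamma_kW_k-Q_k.$$

By (4.2), $Z_r\le0$. By (4.1), $Q_k\le\sqrt{2\Delta_kW_k}\le1+\Delta_kW_k/2$. Therefore

$$Z_k+2\ge1+\Delta_kW_k/2.\tag{4.4}$$

At a regular step, (3.1) and (4.2) give

$$W_{k+1}=\chi_k^2W_k+\rho_{k+1},\qquad Q_{k+1}\ge\chi_k(Q_k-\tau_kW_k)+\rho_{k+1}\Gamma_{k+1}.$$

Hence

$$Z_{k+1}\le\chi_kZ_k+\chi_k(\tau_k-\Gamma_k+\Gamma_{k+1})W_k+\chi_k(\chi_k-1)\Gamma_{k+1}W_k.$$

Since $\Gamma'(\Delta)\ge2-2a\sqrt\Delta$, we have $\tau_k-\Gamma_k+\Gamma_{k+1}\le4a\sqrt{\Delta_k}D_k$. With (4.4) this yields

$$Z_{k+1}+2\le(Z_k+2)\Big(1+C|\chi_k-1|+C\,\frac{D_k}{\sqrt{\Delta_k}}\Big).$$

As $\sum D_k/\sqrt{\Delta_k}\le2\sqrt{\bar\Delta}$, we conclude that $\Delta_kW_k\lesssim1$. The recurrence for $W_k$ gives $W_k\gtrsim\sum_{i=r}^k\rho_i$. ∎

**Theorem 4.1.** *The upper bounds of Theorem 2.1 hold for every $\bar\Delta>0$, $\kappa\ge1$ and $\varepsilon\le1/2$.*

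**Proof.** For any weights, at least one of two consecutive steps is regular. At a regular step $D_k\gtrsim\Delta_k/\kappa$, by (3.2), (4.1) and (4.2). This proves the upper bounds in (a) and (d).

Now consider FR or the switching method. Fix $\Delta\le\Delta_0$. We count the steps with $\Delta_k,\Delta_{k+1}\in(\Delta/2,\Delta]$. They form some complete cycles and at most two partial cycles.

Take one of these pieces, with $m$ steps and total decrease $\delta$. Sum over all its steps except the last. The Cauchy–Schwarz inequality, Lemma 4.2 and (3.2) give

$$(m-1)^2\le\sum\rho_i\sum\|g_i\|^2\lesssim\kappa\delta/\Delta.\tag{4.5}$$

Thus the partial cycles contain $O(\sqrt\kappa)$ steps. A complete cycle has $m\ge2$, so

$$m\lesssim\sqrt{\kappa\delta/\Delta}.\tag{4.6}$$

It remains to bound $\delta$ from below for a complete cycle. In this cycle $\omega_i=\rho_{i+1}\tau_iI_i$ and $\rho_{i+1}\le1/\Delta$. For every step $i$ except the first, $\|g_i\|^2\lesssim\kappa\tau_{i-1}$, and so (4.3) gives

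$$\tau_i|R_i|\lesssim\kappa(\tau_{i-1}+\tau_i)^{3/2}.\tag{4.7}$$

If step $i$ is also regular, then $|R_i|\lesssim\kappa(\sqrt{\tau_{i-1}}+\sqrt{\tau_i})$.

*FR.* At the last step $k$ of the cycle, $I_k=\sum R_i$. Therefore

$$\tfrac15\le|\omega_k|\lesssim\frac\kappa\Delta\Big(\tau_k\sum\sqrt{\tau_i}+\delta^{3/2}\Big)\lesssim\frac\kappa\Delta\sqrt m\,\delta^{3/2}.$$

With (4.6) this gives $\delta\gtrsim(\Delta/\kappa)^{5/7}$, and then $m\lesssim\delta(\kappa/\Delta)^{6/7}$.

*Switching method.* Let $k$ be the first step of the cycle at which the accumulated $|\omega_i|$ reach $1/5$. It exists because the cycle is complete. All earlier weights in the cycle are zero, so (3.3) and (4.7) give

$$\tfrac15\le\sum_{i\le k}|\omega_i|\lesssim\frac\kappa\Delta\,\delta^{3/2}.$$

Hence $\delta\gtrsim(\Delta/\kappa)^{2/3}$, and (4.6) gives $m\lesssim\delta(\kappa/\Delta)^{5/6}$.

The decreases add up to at most $\Delta$. So the number of steps counted is $O(\sqrt\kappa+\kappa^{6/7}\Delta^{1/7})$ for FR and $O(\sqrt\kappa+\kappa^{5/6}\Delta^{1/6})$ for the switching method. Sum over $\Delta=2^{-i}\Delta_0$ with $0\le i<\lceil\log_2(1/\varepsilon)\rceil$, adding one step for each passage to a lower level. ∎

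## 5. Worst-Case Examples

On quadratics every method (2.1) is the linear conjugate gradient method, whose Chebyshev bound is sharp [11]. Thus for each $k$ there is a quadratic problem with condition number at most $\kappa$ and

$$\frac{\Delta_k}{\Delta_0}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}.$$

After scaling, it belongs to $\mathcal P(\kappa,\bar\Delta)$. Hence $\mathcal N\gtrsim\sqrt\kappa\log(1/\varepsilon)$ for all weights. Theorems 5.1 and 5.2 supply the remaining lower bounds.

We use two elementary facts. If (i) holds with a constant $M$ in place of $2$, then $M^2f/4$ satisfies (i), with the same condition number and the same line minimizers. Also, by convexity, a step is exact whenever $g_{k+1}^Ts_k=0$.

### 5.1. FR and arbitrary weights

**Theorem 5.1.** *Fix $\bar\Delta>0$. There is $c>0$ such that, for all large $\kappa$, the class $\mathcal P(\kappa,\bar\Delta)$ contains:*

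(A) *a problem in dimension $O(\kappa^{1/7})$ on which FR has $\Delta_k>\Delta_0/2$ for all $k\le c\kappa^{6/7}$;*

(B) *a problem in dimension $O(\kappa^{1/6})$ on which every method (2.1) has $\Delta_k>\Delta_0/2$ for all $k\le c\kappa^{5/6}$.*

**Proof.** We prescribe the inner products of the gradients in two consecutive cycles, repeat these cycles with a slowly shrinking scale, and interpolate. Write $u\wedge v=uv^T-vu^T$ and $[P,Q]=PQ-QP$.

*Step 1. A tridiagonal matrix.* Let $1/q$ be a large integer, fixed in Step 3. Let $N$ be a sufficiently large multiple of $1/q$, let $j=(1-q)N$, and let $\gamma\in[1/2,1)$. Until $q$ is fixed, implied constants do not depend on it. Put

$$\psi_0=1,\qquad\psi_k=N^{-1/2}(1-k/N)\quad(1\le k\le j),\qquad b_0=N^{-1/2},\qquad b_1=\dots=b_{j-1}=1.$$

In case A, put $m=j+1$ and $b_j=\gamma\psi_j/N$. In case B, put $m=j+6$ and

$$\psi_{j+1}=\dots=\psi_{j+5}=q/N,\qquad b_j=N^{-1/2},\qquad b_{j+1}=\dots=b_{j+4}=1,\qquad b_{j+5}=\gamma q/N.$$

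In both cases set $\psi_m=1/\gamma$, $b_{-1}=0$ and $b=b_{m-1}$. Define $a_k$ by

$$a_k\psi_k=b_{k-1}\psi_{k-1}+b_k\psi_{k+1}\qquad(0\le k<m).\tag{5.1}$$

Then $a_0<1/N$, $a_j=1+(1+1/q)/N$, and all other $a_k$ equal $2$.

Let $J$ be the symmetric tridiagonal matrix, indexed by $0,\dots,m-1$, with diagonal entries $a_k$ and off-diagonal entries $-b_k$. Let $e_k$ be the coordinate vectors, $e=e_{m-1}$, and $\psi=(\psi_0,\dots,\psi_{m-1})^T$. Then $J\psi=(b/\gamma)e$ and $\|\psi\|^2\le3$.

With $\bar\tau_k=1/(b_k\psi_k\psi_{k+1})$ and $u_m=0$,

$$u^TJu=\sum_{k<m}\frac1{\bar\tau_k}\Big(\frac{u_{k+1}}{\psi_{k+1}}-\frac{u_k}{\psi_k}\Big)^2.$$

So $J\succ0$, and the Cauchy–Schwarz inequality gives

$$\|J^{-1}\|\le\|\psi\|^2\sum\bar\tau_k\lesssim N^2/q^2.\tag{5.2}$$

Diagonal dominance gives $4I-J\succ0$ and $4I-J\succeq ee^T$.

*Step 2. Inner products within a cycle.* We construct a symmetric matrix $E$, a skew matrix $\Omega$ and a vector $z$ with the following properties.

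(P1) $E$ has zero diagonal, $Ee_0=0$, $\|E\|\lesssim N^{-2}$, and $\sum_{i<l}\psi_iE_{il}=0$ for each $l$.

(P2) $z=Jv$, where $v$ is supported on $m-5,\dots,m-2$ and $\|v\|\lesssim\psi_{m-1}$. Also $z_{m-1}=-\gamma\psi_{m-1}$.

(P3) $[J,E]-b\,e\wedge z=J\Omega J$ and $\Omega e_0=0$.

Note that (P2) implies $\psi^Tz=0$. Put $\phi=-\gamma b\psi_{m-1}=-\gamma^2q^2/N^2$.

In case A, work first with matrices indexed by $\mathbb Z$. Let $\Lambda=\operatorname{tridiag}(-1,2,-1)$ and $c_k=\Lambda e_k$. Let $\phi_k$ equal $0$ for $k\le j/3$, equal $\phi$ for $k\ge2j/3$, and be affine in between. Define

$$F=\sum_k\phi_k(e_ke_{k+3}^T+e_{k+3}e_k^T),\qquad E^\infty=\Lambda F\Lambda=\sum_k\phi_k(c_kc_{k+3}^T+c_{k+3}c_k^T).$$

Let $E$ be the restriction of $E^\infty$ to $0,\dots,m-1$. The support of $c_k$ lies strictly to the left of that of $c_{k+3}$, and $\psi^Tc_k=0$ for $2\le k<j$. This gives (P1). Also $E_{k+1,k+2}=\phi_k\le0$.

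Define $z$ by $bz_l=E^\infty_{m,l}-(2-a_j)E^\infty_{m-1,l}$ for $0\le l<m$. Explicitly,

$$bz=\phi(-c_{m-4}+2c_{m-3}-c_{m-2})-(2-a_j)\phi(-c_{m-5}+2c_{m-4}-c_{m-3}),$$

which gives (P2).

The matrix $JE$ equals the restriction of $\Lambda E^\infty$ plus $b\,ez^T$. The nonzero entries of $[\Lambda,F]$ have the form $\pm(\phi_{k+1}-\phi_k)$. They lie within distance four of the diagonal and far from both ends of the index range. So (P3) holds with $\Omega=[\Lambda,F]$, and $\|\Omega\|\lesssim N^{-3}$.

In case B, write $e_i'=e_{j+i}$ and $y=e_1'-e_2'$. Set

$$E=\phi(e_4'y^T+ye_4'^T),\qquad z=-\frac\phi b\,J(e_4'+2y).$$

Properties (P1) and (P2) are immediate, and $E_{k,k+1}=0$ for all $k$. Moreover,

$$[J,E]-b\,e\wedge z=\phi\,(Je_4')\wedge(y-e_5')+\phi\,(Jy)\wedge(e_4'-2e_5').$$

Here $y-e_5'=-J(e_2'+e_3'+e_4'+e_5')$ and $e_4'-2e_5'=-Je_5'$. So (P3) holds with

$$\Omega=-\phi\,e_4'\wedge(e_2'+e_3'+e_5')-\phi\,y\wedge e_5'.$$

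This matrix has norm $O(N^{-2})$ and is supported on the last five indices.

*Step 3. Inner products between cycles.* We claim that there is a symmetric $X$ with

$$[J,X]=b\,e\wedge e_0,\qquad Xe_0=z,\qquad\|X\|\lesssim q.\tag{5.3}$$

The eigenvalues of $J$ are simple, and every eigenvector has $u_0\ne0$. So $X\mapsto[J,X]$ maps the symmetric matrices onto the skew ones, and adding a function of $J$ adjusts $Xe_0$ arbitrarily. The two equations therefore have a solution $X=X'+X''$, where $X'e_0=0$, and $X''$ commutes with $J$ and satisfies $X''e_0=z$.

The columns of $X'$ satisfy $X'e_1=(b/b_0)e$ and

$$b_kX'e_{k+1}=(a_kI-J)X'e_k-b_{k-1}X'e_{k-1}\qquad(1\le k\le m-2).\tag{5.4}$$

Thus $X'e_k=(b/b_0)U_{k-1}(I-J/2)e$ for $1\le k\le j$, where $U_k$ is the Chebyshev polynomial of the second kind. On $(0,4)$ we have $U_k(1-\lambda/2)^2\le1/\lambda+1/(4-\lambda)$. Hence, in both cases,

$$\|X'e_k\|^2\le\frac{b^2}{b_0^2}\,e^T\big(J^{-1}+(4I-J)^{-1}\big)e\le\frac{b^2}{b_0^2}\Big(\frac{\gamma\psi_{m-1}}b+1\Big)\le\frac{2q^2}N.$$

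In case B, (5.4) bounds the five remaining columns by $O(q)$. So the Frobenius norm of $X'$ is $O(q)$.

If $Ju=\lambda u$, the corresponding eigenvalue of $X''$ is $z^Tu/u_0=\lambda v^Tu/u_0$. Put $\tilde u_0=b_0u_0$, $\tilde u_k=u_k$ for $1\le k\le j$, and

$$\tilde u_{j+1}=(2-a_j)u_j+b_ju_{j+1},$$

with $u_{j+1}=0$ in case A. Then $\tilde u_{k+1}+\tilde u_{k-1}=(2-\lambda)\tilde u_k$ for $1\le k\le j$. Consequently

$$H=(\tilde u_{k+1}-\tilde u_k)^2+\lambda\tilde u_k\tilde u_{k+1}$$

is the same for all $0\le k\le j$. Since $u_1=(a_0-\lambda)u_0/b_0$, we have $H\lesssim Nu_0^2$.

In case A, $\tilde u_{j+1}=(1+o(1))u_j$ as $N\to\infty$, so $\lambda u_j^2\lesssim H$. By the recurrence, the last five entries of $u$ are $O(|u_j|)$. Since $\|v\|\lesssim qN^{-1/2}$, we get $|\lambda v^Tu|\lesssim q|u_0|$.

In case B we have $\lambda(u_j^2+\tilde u_{j+1}^2)\lesssim H$. For $\lambda\le3.9$ this holds because the quadratic form $H$ has least eigenvalue $\min(\lambda,4-\lambda)/2$. For $\lambda>3.9$, note that the last $5\times5$ block of $J$ has norm $2+\sqrt3<3.8$. The last five entries of $u$ are then $O(N^{-1/2}|u_j|)$, so again $\tilde u_{j+1}=(1+o(1))u_j$, and the bound follows.

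By the eigenvector equation, $\sqrt\lambda\,|u_{j+i}|\lesssim N|u_0|$ for $1\le i\le5$. Since $\|v\|\lesssim q/N$, we again get $|\lambda v^Tu|\lesssim q|u_0|$. This proves (5.3). Now fix $q$ so that $\|X\|\le1/4$.

*Step 4. The orbit.* Define

$$G=\begin{pmatrix}I+E&X\\X&I+E\end{pmatrix},\qquad T=\begin{pmatrix}J&-b\,ee_0^T\\-b\,ee_0^T&J\end{pmatrix}.$$

For large $N$, $\|G-I\|\le1/2$. So $G$ is the Gram matrix of a basis of unit vectors $\hat g_0,\dots,\hat g_{2m-1}$ of $\mathbb R^{2m}$, with mutual angles at least $\pi/3$.

The matrix $T$ is orthogonally similar to the direct sum of the matrices $J\mp b\,ee_0^T$. Since $bJ^{-1}e=\gamma\psi$, their inverses are

$$\Big(I\pm\frac{\gamma\,\psi e_0^T}{1\mp\gamma}\Big)J^{-1}.$$

By (5.2),

$$\|T^{-1}\|\lesssim K:=\frac{N^2}{1-\gamma}.\tag{5.5}$$

Define vectors $\hat x_l$ by $\sum_lT_{kl}\hat x_l=\hat g_k$, and read the indices of hatted vectors modulo $2m$. For $k=im+l$ with $0\le l<m$, set

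$$x_k=\gamma^i\hat x_k/\psi_l,\qquad g_k=\gamma^i\hat g_k/\psi_l.$$

In the first cycle, (5.1) turns the equations for $\hat x$ into $s_l/\bar\tau_l=s_{l-1}/\bar\tau_{l-1}-\psi_l^2g_l$, without the first term on the right when $l=0$. Thus

$$s_l=-\bar\tau_l\sum_{i\le l}\frac{g_i}{\|g_i\|^2},$$

which is a step along the FR direction. By (P1) and $\psi^Tz=0$, each of these steps is exact.

For $l<m-1$ we have $\omega_l=E_{l,l+1}\psi_{l+1}/\psi_l$. This number lies in $(-1/5,0]$ in case A and equals zero in case B. At the last step, $\omega_{m-1}=z_{m-1}\psi_m/\psi_{m-1}=-1$, which forces a restart.

The same holds in every cycle, by the block symmetry of $G$ and $T$. In case B, $\beta^{HS}=\beta^{FR}$ at every regular step, so the weights have no effect.

*Step 5. The function.* Let $\mathcal C$ be the linear map with $\mathcal C\hat g_i=\hat x_i$. Write $\mathcal C=B+Y$ with $B$ symmetric and $Y$ skew. By (P1), (P3) and (5.3),

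$$TG-GT^T=T\operatorname{diag}(\Omega,\Omega)\,T^T.$$

Since $\hat x_i^T\hat g_l=(T^{-1}G)_{il}$, it follows that

$$2\,\hat g_l^TY\hat g_i=-\operatorname{diag}(\Omega,\Omega)_{il}.$$

Thus $\|Y\|\lesssim\|\Omega\|$. In case B, $Y\hat g_i=0$ unless $i$ is one of the last five indices of a cycle.

By (5.5), $\|B\|\lesssim K$. For a lower bound, conjugate $T$ by the diagonal matrix with entries $(\psi,\psi)$. By (5.1) and Gershgorin's theorem, its eigenvalues satisfy $|\lambda-2|\le2$. The eigenvalues of $\mathcal C$ are their reciprocals, so they have real part at least $1/4$.

For $0\le t\le1$, the spectrum of $B+tY$ lies in the discs of radius $\|Y\|$ about the eigenvalues of $B$. By continuity, each connected component of this union contains an eigenvalue of $\mathcal C$. Each component has diameter at most $4m\|Y\|=o(1)$. Hence $B\succeq I/5$.

Fix a smooth function $\zeta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $r_i=1/(2\psi_{i\bmod m})$. With $t=\hat g_i^Tg$, define

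$$h_i(g)=t\,(g^TY\hat g_i)\ \zeta\Big(\frac{8\|g-t\hat g_i\|^2}{t^2}\Big)\,\zeta\Big(\frac{r_i}t\Big)\quad\text{for }t>0,$$

and $h_i(g)=0$ otherwise. These smooth functions have disjoint supports, because $\arctan(1/2)<\pi/6$. Scaling $g$ shows, with constants independent of the dimension, that

$$\|\nabla^2h_i\|\lesssim\|Y\hat g_i\|,\qquad\|D^3h_i\|\lesssim\|Y\hat g_i\|/r_i.$$

Put $h(g)=\frac12g^TBg+\sum_ih_i(g)$. We have $r_i\gtrsim\sqrt N$ whenever $h_i\ne0$ in case A, and $r_i\gtrsim N$ whenever $h_i\ne0$ in case B. Therefore

$$I/6\preceq\nabla^2h\preceq CK\,I,\qquad\|D^3h\|\lesssim N^{-p/2},$$

where $p=7$ in case A and $p=6$ in case B.

Since $\hat g_i^TY\hat g_i=0$, we have $h_i(t\hat g_i)=0$ and $\nabla h(t\hat g_i)=t\hat x_i$ for $t\ge r_i$. Let $f$ be the convex conjugate of $h$. Its minimum is $-h(0)=0$. In all cycles with $\gamma^i\ge1/2$,

$$\nabla f(x_k)=g_k,\qquad f(x_k)=\tfrac12g_k^TBg_k.$$

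At corresponding points, $\nabla^2f=(\nabla^2h)^{-1}$ and $D^3f[v,v,v]=-D^3h[u,u,u]$ with $u=\nabla^2f\,v$. So $f$ has condition number $O(K)$ and initial gap $O(K)$, and it satisfies (i) with constant $O(N^{-p/2})$. After normalization, it satisfies (i) and has initial gap $O(K/N^p)$.

*Step 6. The parameters.* Let $K$ be a small constant multiple of $\kappa$. Choose $N\asymp\kappa^{1/p}$ so large that the normalized gap is at most $\bar\Delta$, and put $\gamma=1-N^2/K$. For $i\le K/(10N^2)$,

$$\Delta_{2mi}/\Delta_0=\gamma^{4i}>1/2.$$

So halving the gap takes at least a constant times $K/N\asymp\kappa^{1-1/p}$ steps. ∎

In case A, $\beta_k^{HS}\ge\beta_k^{FR}$ at every regular step. Thus (A) also applies to the classical hybrid $\max\{0,\min\{\beta_k^{HS},\beta_k^{FR}\}\}$ [22, 13] when it is used with Powell's restart and exact line search.

### 5.2. HS and the Newton weight

**Theorem 5.2.** *There are absolute constants $\Delta_*,c,C>0$ such that, for all large $\kappa$, the class $\mathcal P(\kappa,\Delta_*)$ contains a problem in $\mathbb R^3$ on which HS never restarts and*

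$$\Delta_k\ge c\,e^{-Ck/\kappa}\Delta_0\qquad\text{for all }k.$$

**Proof.** The notation of Section 5.1 is no longer in use. The iterates will spiral in a plane while oscillating in a third, stiff direction. A slow increase of the stiffness makes HS raise the angular momentum of the spiral to order $\sqrt\kappa$.

*Step 1. The recurrence.* Write $x_k=(p_k,z_k)$ and $w_k=(v_k,u_k)$ in $\mathbb R^2\times\mathbb R$. For $k\ge1$ the gradient will be $g_k=(p_k,q_k)$. Let $u_0>0$ be small, and set

$$p_1=(1,0),\quad v_0=(-\tfrac14,\tfrac35),\quad q_1=\frac1{4u_0},\quad g_0=-\frac{w_0}{\|w_0\|^2},\quad w_1=w_0-\rho_1g_1.$$

Then $g_1^Tw_0=0$, $\omega_0=0$ and $\chi_0=1$. Define $\lambda_0=-v_0^Tv_1/(u_0u_1)$ and $z_1=q_1/\lambda_0$. As $u_0\to0$, we have $v_1\to v_0$, $u_1/u_0\to-3$ and $\lambda_0u_0^2\to\|v_0\|^2/3$. The point $x_0$ is chosen in Step 5.

For $k\ge1$ let $\lambda_k=(1+\eta_k)\lambda_{k-1}$, with $\eta_k\ge0$ chosen below. Put $\tilde A_k=\operatorname{diag}(1,1,\lambda_k)$ and

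$$\tau_k=\frac1{w_k^T\tilde A_kw_k},\qquad x_{k+1}=x_k+\tau_kw_k,\qquad g_{k+1}=g_k+\tau_k\tilde A_kw_k.$$

Then $g_{k+1}^Tw_k=0$. Define $w_{k+1}$ by (3.1) with the HS factor $\chi_k=1-\omega_k$. The calculation (3.4), together with the definition of $\lambda_0$, gives

$$\lambda_{k-1}u_{k-1}u_k=-v_{k-1}^Tv_k,\qquad \omega_k=-\chi_{k-1}\frac{\rho_{k+1}}{\rho_k}\,\tau_k\,(v_{k-1}^Tv_k)\,\eta_k.\tag{5.6}$$

The angular momentum $\ell_k=\det(p_k,v_k)=\det(p_{k+1},v_k)$ satisfies $\ell_1=3/5$ and $\ell_{k+1}=\chi_k\ell_k$.

Let $M\le1$ and $c_*$ be small positive constants, chosen in this order before $u_0$. Let $k_*$ be the first index with $\ell_k\ge c_*\sqrt{\lambda_0}$. For $k<k_*$, increase $\eta_k$ from zero until either

$$\eta_k=M/\ell_k^2\qquad\text{or}\qquad\omega_k=-1/(10\ell_k).$$

For $k\ge k_*$, put $\eta_k=0$. Until the final paragraph, implied constants are independent of $M$, $c_*$ and $u_0$.

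*Step 2. Signs and sizes.* Put

$$a_k=-p_k^Tv_k=1+q_ku_k,\qquad a_k^+=-p_{k+1}^Tv_k=q_{k+1}u_k.$$

We show by induction that, for $k\ge1$,

$$0<a_k^+<a_k<1,\qquad q_kq_{k+1}<0,\qquad-\tfrac16\le\omega_k\le0,\qquad\ell_k\le\ell_{k+1}\le\ell_k+\tfrac1{10}.\tag{5.7}$$

We have $a_0^+=1/4$. Suppose that $a_{k-1}^+>0$. By (3.1), $a_k>\chi_{k-1}a_{k-1}^+>0$ and $v_{k-1}^Tv_k>0$. Now (5.6) and the choice of $\eta_k$ give the claims about $\omega_k$ and $\ell_{k+1}$. Also $u_{k-1}u_k<0$, so $q_ku_k<0$ and $a_k<1$.

Since $a_k-a_k^+=\tau_k\|v_k\|^2\in(0,1)$,

$$\|v_k\|^2\,p_k^Tp_{k+1}=a_ka_k^++\ell_k^2>-\tfrac14+\tfrac9{25}>0.$$

As $\omega_k\le0$, this forces $q_kq_{k+1}<0$, and hence $a_k^+>0$. This proves (5.7). In particular, no restart occurs.

We have $\|p_k\|^2\|v_k\|^2=a_k^2+\ell_k^2$ and $\|p_{k+1}\|^2\|v_k\|^2=(a_k^+)^2+\ell_k^2$. Therefore

$$e^{-1/\ell_k^2}\le\|p_{k+1}\|^2/\|p_k\|^2<1.\tag{5.8}$$

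The vectors $\chi_{k-1}v_{k-1}$ and $v_k$ both have determinant $\ell_k$ with $p_k$, and inner product with $p_k$ in $(-1,0)$. So the angle $\alpha_k$ between them is at most $\arctan(1/\ell_k)$.

Put $\xi_k=\lambda_ku_k^2/\|v_k\|^2$. By (5.6), $\xi_{k-1}\xi_k=(1+\eta_k)\cos^2\alpha_k$, and so $|\log(\xi_{k-1}\xi_k)|\le\ell_k^{-2}$. Also $\xi_0\to1/3$.

Let $\Sigma_k=\sum_{i=1}^k\ell_i^{-2}$. As long as $\Sigma_k\le50$, it follows that $\xi_k$, $\|p_k\|$, $\|p_{k+1}\|$ and $\lambda_k/\lambda_0$ are all of order one. Consequently,

$$\|v_k\|\asymp\ell_k,\qquad\tau_k\asymp\ell_k^{-2},\qquad\tau_kv_{k-1}^Tv_k\asymp1,\qquad|q_k|+|q_{k+1}|=\tau_k\lambda_k|u_k|\asymp\frac{\sqrt{\lambda_0}}{\ell_k}.\tag{5.9}$$

*Step 3. Growth of the angular momentum.* Call $k$ *large* if $|q_k|\ge c_1\sqrt{\lambda_0}/\ell_k$. By (5.9), we can fix $c_1$ so that one of any two consecutive indices in this range is large. Take $c_*\le c_1/2$.

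Let $k<k_*$ be large, so that $|q_k|\ge2$. At $\eta_k=0$ we have $|q_kq_{k+1}|\le1$. While $\eta_k$ increases,

$$|q_kq_{k+1}|\le1+(1+q_{k+1}^2)/6.$$

So $|q_{k+1}|$ starts below $1$ and cannot reach $1$. Thus $\rho_{k+1}/\rho_k\gtrsim\lambda_0/\ell_k^2$, and (5.6) gives $|\omega_k|\gtrsim\lambda_0\eta_k/\ell_k^2$. Hence either

$$\ell_{k+1}=\ell_k+\tfrac1{10}\qquad\text{or}\qquad\ell_{k+1}^2-\ell_k^2\gtrsim M\lambda_0\,\ell_k^{-2}.$$

Large indices of the first kind contribute at most $\sum_{i\ge0}(3/5+i/10)^{-2}<20$ to $\Sigma_k$. Those of the second kind contribute $O(c_*^2/M)$, which is at most $1$ for small $c_*$. Every other index, except possibly $1$, follows a large index with no greater $\ell$.

Therefore $k<k_*$ and $\Sigma_k\le50$ imply $\Sigma_k\le3+2\cdot21=45$. Each term of $\Sigma_k$ is less than $3$, so induction gives $\Sigma_k\le45$ for all $k<k_*$.

In particular, $k_*$ is finite. From $k_*$ on, $\ell_k$ is constant, so (5.9) holds for all $k\le k_*+\ell_{k_*}$. By (5.8),

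$$\|p_k\|^2\ge\exp\Big(-45-\frac k{c_*^2\lambda_0}\Big)\qquad(k\ge1).\tag{5.10}$$

*Step 4. Compatibility of the data.* Use the coordinates $X=(p,Z)$ with $Z=\sqrt{\lambda_0}\,z$. Put

$$\nu_i=\frac{\lambda_i-\lambda_{i-1}}{\lambda_0},\qquad P_k(Z)=\frac12\sum_{i=1}^k\nu_i(Z-Z_i)^2.$$

Then $0\le\nu_i\lesssim M\ell_i^{-2}$, $\nu_i=0$ for $i\ge k_*$, and $\sum\nu_i\lesssim M$. The recurrence gives

$$q_k/\sqrt{\lambda_0}=Z_k+P_k'(Z_k).\tag{5.11}$$

The quantity $\|p_k\|^2+q_k^2/\lambda_{k-1}$ is nonincreasing, because each step is exact for $\tilde A_k$ and $\lambda_k$ is nondecreasing. With (5.11), this gives, for small $M$,

$$\|X_k\|\le(1+O(M))\|X_1\|\qquad(k\ge1).\tag{5.12}$$

Now let $1\le k<k_*$. For $k\le i\le k_*$, (5.11) gives

$$\frac{q_i-q_k}{\sqrt{\lambda_0}}=\frac{\lambda_k}{\lambda_0}(Z_i-Z_k)+\sum_{k<r\le i}\nu_r(Z_i-Z_r).$$

Take the maximum over $i$, absorb the sum, and use (5.9). We obtain

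$$|Z_i-Z_k|\lesssim1/\ell_k\qquad(k\le i\le k_*).\tag{5.13}$$

Next, for every $l>k$,

$$\|X_l-X_k\|\gtrsim\frac1{\ell_k}+\sum_{i=k}^{\min(l,k_*)}\ell_i^{-2}.\tag{5.14}$$

Indeed, $\|p_i\|$ decreases, and in the range of (5.9)

$$\|p_i\|^2-\|p_{i+1}\|^2\ge(a_i-a_i^+)^2/\|v_i\|^2\asymp\ell_i^{-2}.$$

This bounds the sum in (5.14), whose last term is no greater than its first. If $l-k>\ell_k$, it also bounds $1/\ell_k$, because the first $\lceil\ell_k\rceil$ steps have $\ell_i\le1.1\,\ell_k$.

If $l-k\le\ell_k$, note that step $i$ rotates $p_i$ counterclockwise by an angle between $c/\ell_i$ and $1/\ell_i$. The total angle lies between $c/\ell_k$ and $1$, which completes the proof of (5.14).

Regard $P_k$ as a function of $X$. By (5.13) and (5.14), at both $X_k$ and $X_l$,

$$\|D^r(P_l-P_k)\|\lesssim M\|X_l-X_k\|^{3-r}\qquad(r=0,1,2).\tag{5.15}$$

For $k,l\ge k_*$ the two polynomials coincide.

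*Step 5. The starting point.* Let $\hat w$ and $\hat g$ be the direction $w_0$ and the gradient $g_0$ in the coordinates $X$. They have finite limits as $u_0\to0$, and $\hat g^T\hat w=-1$. Since $\|v_0\|=0.65$,

$$\|X_1\|^2\to1+\frac3{16\|v_0\|^2}<1.21^2,\qquad\frac1{\|\hat w\|}\to\frac{\sqrt3}{2\|v_0\|}>1.33.$$

Put $X_0=X_1-\tau_0\hat w$ and $e=(X_0-\hat g)/\|X_0-\hat g\|$. For a large absolute constant $\tau_0$, we have $\|X_0\|\ge2$ and $e^T\hat g>1.3$.

Choose a smooth convex function $\zeta$ that vanishes on $(-\infty,1.25]$ and satisfies $\zeta'(e^T\hat g)=\|X_0-\hat g\|$, with $\zeta''$ and $\zeta'''$ bounded by absolute constants. Let $F$ be the convex conjugate of $Y\mapsto\frac12\|Y\|^2+\zeta(e^TY)$.

Then $\nabla F(X_0)=\hat g$, $cI\preceq\nabla^2F\preceq I$ and $\|D^3F\|\lesssim1$. Also $F(X)=\frac12\|X\|^2$ for $\|X\|\le1.25$. By (5.12), this ball contains every $X_k$ with $k\ge1$ when $M$ is small.

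*Step 6. The function.* We use Whitney's extension theorem [21, Chapter VI] in the following form. Suppose that quadratic polynomials are attached to the points of a closed subset of $\mathbb R^3$, that they satisfy (5.15), and that each has derivatives of orders $0,1,2$ of size $O(M)$ at its own point. Then there is a function $\varphi$ on $\mathbb R^3$ with these second-order Taylor polynomials, whose Hessian is bounded by $O(M)$ and is $O(M)$-Lipschitz.

Attach $P_0=0$ to $X_0$, $P_k$ to $X_k$, and $P_{k_*}$ to the limit points. Pairs involving $X_0$ satisfy (5.15), because $X_0$ is at distance at least $0.75$ from the other points.

Whitney's extension is smooth off the set, and near the set it averages the polynomials attached to nearby points. Our assignment of polynomials is locally constant, by (5.14). Hence $\varphi$ is smooth everywhere.

Fix $M$ small and put $f(x)=F(X)+\varphi(X)$. In the coordinates $X$, its Hessian lies between $cI/2$ and $2I$, and its third derivative and initial gap are bounded by absolute constants. By (5.11), $\nabla f(x_k)=g_k$ for all $k$, so HS generates the points $x_k$.

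In the coordinates $x$, the condition number is $O(\lambda_0)$. Thus a constant multiple of $f$ gives a problem in $\mathcal P(\kappa,\Delta_*)$, with $\lambda_0\asymp\kappa$ and an absolute constant $\Delta_*$. Finally, $\Delta_k\gtrsim\|\nabla_Xf(x_k)\|^2\ge\|p_k\|^2$ for $k\ge1$, and (5.10) completes the proof. ∎

Theorems 4.1, 5.1 and 5.2, together with the quadratic lower bound, prove Theorem 2.1.
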